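# A Sharp Bound on the Probability of Instability for Unconstrained Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconstrained stochastic model predictive control (SMPC) is studied for linear plants with $n$ states, $m$ inputs, a time-invariant random parameter and additive Gaussian noise. The cost is quadratic with a Lyapunov terminal weight, and the data have finite moments. Under exact uncertainty propagation, the probability of drawing a plant that SMPC fails to stabilize is at most $(n+m)\varepsilon$, where $\varepsilon$ is the normalized expected value of knowing the parameter. For every $n\ge2$, $m\ge1$ and horizon $N\ge2$, the worst-case probability is exactly $\min\{1,(n+m)\varepsilon\}$. It is $\min\{1,n\varepsilon\}$ when the predicted inputs are open loop. In a three-state example every plant is open-loop stable, yet SMPC destabilizes all of them, at every horizon and every positive polynomial chaos degree.

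## I. Introduction

SMPC treats an unknown plant parameter as a random variable and minimizes the expected cost. In the scheme of Paulson, Streif and Mesbah [1], the parameter is constant in time, the predicted inputs are affine in the state with gains optimized online, and the uncertainty is propagated by generalized polynomial chaos (gPC). At each sampling instant the prediction restarts from the measured state and the original parameter distribution. The controller is thus designed for a whole population of plants, while the loop is closed around one of them.

This paper asks how much of that population the controller can destabilize. The stability theorem of [1], which builds on the drift analysis of [2], leaves this open. It assumes that a certain expected cost at the true successor state is no larger than at the predicted one, and the set of plants satisfying this inequality is not estimated.

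Earlier results fall into two groups. The first gives positive guarantees. Receding-horizon control of gPC models is analyzed in [3]. The closest controller to that of [1] is the ensemble Riccati feedback of [4], which is linear and is studied through perturbation estimates. Shared feedback laws with minimal average cost are computed in [5]–[7], without replanning. Probabilistic guarantees are known for a specially designed scenario scheme [8], and for parabolic equations in terms of the number of actuators [9].

The second group gives counterexamples. Min-max predictive control with a constant uncertain parameter need not be robustly stable [10], [11], and SMPC can lose feasibility under independent input losses [12]. No sharp bound appears to be known for the probability that the expected-cost scheme itself is unstable.

Here this probability is bounded through the expected value of perfect information, a standard quantity of stochastic programming [13] (Sections II and III). The bound needs a Lyapunov terminal weight and finite moments. It needs neither bounded uncertainty nor a common stabilizing gain. Its constant $n+m$ is shown to be optimal for $n,N\ge2$. For $n\ge3$ and $m\ge2$ it remains optimal with a common stabilizing gain and the terminal cost of [1] (Section IV). The term $m$ is caused by optimizing the gains online. Finally, an example shows that the inequality assumed in [1] cannot be removed by lengthening the horizon or refining the expansion (Section V).

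The upper bound combines three known ideas:

- monotonicity of the Riccati recursion [14];
- stability of controllers whose suboptimality is smaller than the stage cost [15];
- the trace identity for Christoffel functions [16].

Most of the work lies in the matching construction.

### Notation

$\|x\|_Q^2:=x^\top Qx$, and $|x|$ is the Euclidean norm; $e_i$ is a coordinate vector; $\mathbf 1$ is the vector of ones; $M^+$ is the pseudoinverse; $\preceq$ is the semidefinite order; $x_i$ is a component of $x$, whereas $x(t)$ is the state at time $t$; and $O(1)$ in a control law denotes a bounded function of the state.

## II. Problem Statement

Consider the system
$$x^+=A(\theta)x+B(\theta)u+Fw,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
The parameter $\theta\sim\mu$ is drawn once. The noise $w\sim\mathcal N(0,\Sigma)$ is i.i.d. and independent of $\theta$. Weights $Q,R\succ0$, a horizon $N\ge1$ and a terminal weight $P(\theta)\succeq0$ are given.

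**Assumption 1:** The entries of $A,B,P$ have finite moments of all orders. For each $\theta$ there is a gain $K=K(\theta)$ with
$$(A+BK)^\top P(A+BK)+Q+K^\top RK\preceq P .$$

In particular, $P\succeq Q$. If each plant is stabilizable, the stabilizing solution $S_\infty(\theta)$ of its algebraic Riccati equation satisfies this inequality. If one gain $K$ stabilizes all plants, so does the solution of
$$(A+BK)^\top P(A+BK)-P=-(1+\delta)(Q+K^\top RK),\qquad\delta>0. \tag{2}$$
This is the terminal weight of [1] before truncation of the gPC expansion.

**Problem 1 (Unconstrained SMPC):** Given $x$, minimize over plans $\pi=(g_i,L_i)_{i=0}^{N-1}$ the cost
$$J(x,\pi)=\mathbf E\Big[\sum_{i=0}^{N-1}\big(\|\phi_i\|_Q^2+\|\pi_i\|_R^2\big)+\|\phi_N\|_{P(\theta)}^2\Big],$$
subject to $\phi_0=x$, $\ \pi_i=g_i+L_i\phi_i$ and $\phi_{i+1}=A(\theta)\phi_i+B(\theta)\pi_i+Fw_i$.

The infimum is denoted by $J^*(x)$. The gains $L_i$ are *free*, as in [1], unless stated otherwise. With *fixed gains*, only the $g_i$ are optimized.

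An *SMPC law* is a measurable map $\kappa$ such that $\kappa(x)$ is the first input of a plan $\pi^x$ for which $J(x,\pi^x)-J^*(x)$ is bounded in $x$. This includes every measurable choice of exact minimizers. The law *stabilizes* the plant $\theta$ if (1) with $u=\kappa(x)$ satisfies $\sup_t\mathbf E|x(t)|^2<\infty$ for every initial state. The quantity of interest is the (outer) probability
$$U(\kappa):=\mu\{\theta:\ \kappa\text{ does not stabilize }\theta\}.$$

Let $J^0$ denote the cost with the noise set to zero. The noise is centered, is independent of $\theta$ and enters linearly, so
$$J(x,\pi)=J^0(x,\pi)+\nu(L_0,\dots,L_{N-1}),\qquad 0\le\nu<\infty. \tag{3}$$

## III. The Value of Perfect Information

For each $\theta$, set $S_0=P$ and define
$$H_k=R+B^\top S_kB,\quad G_k=-H_k^{-1}B^\top S_kA,\quad S_{k+1}=Q+A^\top S_kA-G_k^\top H_kG_k .$$
Write $G:=G_{N-1}$ and $H:=H_{N-1}$. A planner who is told $\theta$ applies $Gx$ first and pays on average
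$$J^{\rm PI}(x)=\mathbf E\Big[\|x\|_{S_N}^2+\sum_{k=0}^{N-1}\operatorname{tr}(F^\top S_kF\Sigma)\Big].$$
The *normalized value of perfect information* is
$$\varepsilon:=\limsup_{|x|\to\infty}\frac{J^*(x)-J^{\rm PI}(x)}{\|x\|_Q^2}. \tag{4}$$
It is finite, since $J^*$ grows at most quadratically. It depends only on the planning problem and involves no closed-loop quantity.

**Proposition 1:** Under Assumption 1, the following hold.

(a) Every plan satisfies $\mathbf E\|\pi_0-Gx\|_H^2\le J(x,\pi)-J^{\rm PI}(x)$.

(b) Fix $\theta$. If there are $\rho<1$ and $c$ such that $\|\kappa(x)-Gx\|_H^2\le\rho\|x\|_Q^2+c$ for all $x$, then $\kappa$ stabilizes $\theta$.

Proof: See Appendix A. ∎

**Remark 1:** With the terminal weight (2), the plan $g_i=0$, $L_i=K$ has $J^0\le\mathbf E\|x\|_P^2$. Moreover $P\succeq S_\infty$, and hence $S_N\succeq S_\infty$. Therefore $\varepsilon\le\lambda_{\max}\big(Q^{-1}\mathbf E[P-S_\infty]\big)$ for every horizon.

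## IV. Stability Analysis

### A. Bound on the probability of instability

Part (a) of Proposition 1 controls the error at each state, on average over plants. Part (b) needs control for one plant at all states. Problem 1 is nonconvex in the gains, so $\kappa$ may be discontinuous, and each plant might have its own bad states. The gap is closed by noting that the error is a quadratic form in the $(n+m)$-dimensional vector $(x,\kappa(x))$.

For $z=(x,u)$, define the symmetric matrix $M(\theta)$ by $z^\top M(\theta)z=\|u-Gx\|_H^2$, and let
$$\bar M=\mathbf E[M(\theta)],\qquad\Lambda(\theta)=\operatorname{tr}\big(\bar M^+M(\theta)\big).$$

**Theorem 1:** Suppose that Assumption 1 holds, and let $\kappa$ be an SMPC law.

(a) The law stabilizes almost every plant with $\varepsilon\Lambda(\theta)<1$, and
$$U(\kappa)\le(n+m)\,\varepsilon .$$
The same holds for a measurable law obtained from arbitrary plans $\pi^x$, with $\varepsilon$ replaced by any $\varepsilon'\ge0$ for which $J(x,\pi^x)-J^{\rm PI}(x)-\varepsilon'\|x\|_Q^2$ is bounded above.

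(b) With fixed gains, and $\varepsilon$ computed for that problem, $U(\kappa)\le n\varepsilon$.

Proof: See Appendix B. ∎

### B. Sharpness

The following class of plants allows Problem 1 to be solved at every horizon.

**Proposition 2:** Let $Q=I$, and let $A,B$ have finite moments and satisfy $A(\theta)^2=0$ and $A(\theta)B(\theta)=0$. Take $P$ from (2) with $K=0$. Put $\omega=1$ if $N\ge2$ and $\omega=1+\delta$ if $N=1$, and define
$$q(x,u)=|x|^2+\|u\|_R^2+\omega\,\mathbf E|Ax+Bu|^2 .$$
With free gains, or with gains fixed at zero, $J^*(x)-\min_uq(x,u)$ is bounded, and every SMPC law satisfies
$$\kappa(x)=K^\circ x+O(1),\qquad K^\circ=-\big(R/\omega+\mathbf E[B^\top B]\big)^{-1}\mathbf E[B^\top A].$$

Proof: See Appendix C. ∎

**Theorem 2:** Fix $n\ge2$, $m\ge1$, $N\ge2$, the matrices $Q,R,F,\Sigma$, and $\varepsilon_0>0$. Take the supremum of $U(\kappa)$ over all $(\mu,A,B,P)$ that satisfy Assumption 1 and $\varepsilon\le\varepsilon_0$, and over their SMPC laws.

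(a) With free gains, the supremum equals $\min\{1,(n+m)\varepsilon_0\}$.

(b) If $n\ge3$ and $m\ge2$, this value is unchanged when $P$ must be given by (2) for a common gain $K$ with $(A(\theta)+B(\theta)K)^2=0$ for all $\theta$.

(c) With gains fixed at zero, the supremum equals $\min\{1,n\varepsilon_0\}$. It is unchanged when $P$ must be given by (2) with $K=0$.

In each case the supremum is approached by finitely supported distributions, whichever SMPC law is chosen.

Proof: See Appendix D. ∎

For a given distribution, freeing the gains can only decrease $\varepsilon$. Theorem 2 shows that it also raises the worst-case risk per unit of $\varepsilon$ from $n$ to $n+m$.

### C. Polynomial chaos implementation

The implementation in [1] replaces the prediction model and equation (2) by their Galerkin counterparts on the polynomials in $\theta$ of total degree at most $D$. Let $\kappa_D$ be an SMPC law of that problem. The examples of Theorem 2(b) apply to it directly, because the projection is exact for a finitely supported $\mu$ once $D$ is large. The upper bound carries over as follows.

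**Corollary 1:** Let $A,B$ be polynomial in $\theta$ of degree at most $D_0\ge1$, and let $\mu$ have finite moments of all orders. Suppose that $(A+BK)^\top W(A+BK)\preceq\rho W$ on the support of $\mu$, for constant $K$, $W\succ0$ and $\rho\in(0,1)$. Then, for fixed $N$ and $D\to\infty$,
$$U(\kappa_D)\le(n+m)\,\varepsilon+O(\rho^{D/D_0}),$$
where $\varepsilon$ refers to Problem 1 with the terminal weight (2).

Proof: See Appendix E. ∎

## V. Case Study: Every Plant Is Destabilized

Let $\theta$ be uniform on $[-1,1]$, and take
$$A(\theta)=\begin{pmatrix}0&0&0\\0&0&0\\16\theta&-16&0\end{pmatrix},\qquad B(\theta)=\begin{pmatrix}1\\\theta\\\theta\end{pmatrix},$$
with $Q=F=I_3$, $R=1$ and $\Sigma\succ0$. Without input or noise, every plant reaches the origin in two steps. The terminal weight is given by (2) with $K=0$ and any $\delta>0$.

**Theorem 3:** For every $N\ge1$, with exact propagation or with any gPC degree $D\ge1$, every SMPC law has the form $\kappa(x)=-kx_1+O(1)$. Here $k\ge2$, and $k=2$ for $N\ge2$. For every $\theta$ and every initial state, $|x(t)|\to\infty$ almost surely. Nominal MPC ($D=0$) stabilizes every plant.

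Proof: See Appendix F. ∎

The planner applies $u\approx-2x_1$ to offset the term $16\theta x_1$ in the third state. It predicts that this input has no later effect, because the input leaves $x_2=\theta x_1$, on which $A(\theta)$ vanishes. The prediction is correct for every plant. However, the restart discards the relation $x_2=\theta x_1$ between state and parameter, so the planner then corrects its own previous input with one twice as large.

All hypotheses of [1, Theorem 1] other than its assumed inequality hold in this example, and its conclusion fails at every parameter value.

## VI. Conclusions

Under Assumption 1, the value of knowing the parameter bounds the probability that unconstrained SMPC is unstable. For $n,N\ge2$, the optimal constant is $n+m$ with optimized gains and $n$ with open-loop predictions. The extremal distributions contain rare plants with large matrices, so better bounds may hold for narrower classes. The optimal constant is not determined here for $n=1$, or under a common stabilizing gain when $n=2$ or $m=1$. Chance constraints are not treated.

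## Appendix

### A. Proof of Proposition 1

Completing the square gives
$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_{S_k}^2=\|x\|_{S_{k+1}}^2+\|u-G_kx\|_{H_k}^2. \tag{5}$$
Apply (5) to $(\phi_i,\pi_i)$ with $k=N-1-i$, take expectations and sum over $i$. This yields
$$J(x,\pi)=J^{\rm PI}(x)+\sum_{i=0}^{N-1}\mathbf E\|\pi_i-G_{N-1-i}\phi_i\|^2_{H_{N-1-i}}.$$
All terms are integrable, because $S_k$ is dominated by the cost matrix of zero input, which is polynomial in $A$ and $P$. Keeping only the term $i=0$ proves (a).

Assumption 1 gives $S_1\preceq S_0$. The Riccati map preserves the semidefinite order, so $Q\preceq S_N\preceq S_{N-1}$. By (5) with $k=N-1$, the closed loop at the given $\theta$ satisfies
$$\mathbf E\big[\|x^+\|^2_{S_N}\mid x\big]\le\|x\|_{S_N}^2-(1-\rho)\|x\|_Q^2+c+\operatorname{tr}(F^\top S_NF\Sigma).$$
Since $Q\succ0$, the right side is at most $\rho'\|x\|_{S_N}^2+c'$ for some $\rho'\in(0,1)$. Iteration proves (b). ∎

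### B. Proof of Theorem 1

(a) If $z\in\ker\bar M$, then $M(\theta)z=0$ almost surely. Applying this to a basis of the kernel gives $\ker\bar M\subseteq\ker M(\theta)$ almost surely. On the range of $\bar M$, the matrix $\bar M^{-1/2}M(\theta)\bar M^{-1/2}$ is positive semidefinite with trace $\Lambda(\theta)$. Hence
$$M(\theta)\preceq\Lambda(\theta)\bar M\ \text{ almost surely},\qquad\mathbf E\Lambda=\operatorname{rank}\bar M\le n+m .$$

Let $\varepsilon'$ be as in the statement, and put $z=(x,\kappa(x))$. Proposition 1(a) gives $z^\top\bar Mz\le\varepsilon'\|x\|_Q^2+c$ for all $x$. Thus, outside a null set that does not depend on $x$,
$$\|\kappa(x)-Gx\|_H^2\le\varepsilon'\Lambda(\theta)\|x\|_Q^2+c\Lambda(\theta).$$
By Proposition 1(b), the plant is stabilized if $\varepsilon'\Lambda(\theta)<1$. For an SMPC law every $\varepsilon'>\varepsilon$ is admissible, by (4) and local boundedness of $J^*$. In that case $\varepsilon\Lambda(\theta)<1$ suffices. Markov's inequality gives the bounds on $U(\kappa)$.

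(b) With fixed gains, $J^0$ is a quadratic form in $(x,g)$. It is positive definite in $g$, since $J^0=0$ at $x=0$ forces $g_0=0,g_1=0,\dots$ in turn. The minimizer is therefore linear in $x$, with first input $K_Nx$, and $\kappa(x)=K_Nx+O(1)$.

Let $\Delta(\theta)=(K_N-G)^\top H(K_N-G)$. Applying Proposition 1(a) to the minimizer and letting $|x|\to\infty$ gives $\mathbf E\Delta\preceq\varepsilon Q$. Hence $\mathbf E\operatorname{tr}(Q^{-1}\Delta)\le n\varepsilon$. By Proposition 1(b), every plant with $\operatorname{tr}(Q^{-1}\Delta)<1$ is stabilized. Markov's inequality completes the proof. ∎

### C. Proof of Proposition 2

Here $P=(1+\delta)(I+A^\top A)$, and $A\phi_1=0$ in the absence of noise. Thus $J^0(x,\pi)\ge q(x,\pi_0)$, with equality when all later inputs vanish. By (3),
$$\min_uq(x,u)\le J^*(x)\le\min_uq(x,u)+\nu(0,\dots,0).$$
It follows that $q(x,\kappa(x))-\min_uq(x,u)$ is bounded. The minimum is attained at $u=K^\circ x$, and the difference is at least $\|\kappa(x)-K^\circ x\|_R^2$. ∎

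### D. Proof of Theorem 2

Theorem 1 gives the upper bounds. By linear changes of the state and input coordinates, it suffices to construct examples with $Q=I$, with $R=rI$ for an $r\in(0,1]$ of our choice, and with arbitrary $F$ and $\Sigma$. Note that $J^{\rm PI}(x)\ge|x|^2$. Plants are written without the noise term, and the *null plant* is $x^+=0$.

**Part (c).** Choose $0<p<\min\{\varepsilon_0,1/n\}$, and then $\lambda>1$ and $r$ with $p\lambda^2+rn\le\varepsilon_0$. Give probability $p$ to each of the plants
$$x^+=\lambda e_i\Big(u_1-\sum_{l\ne i}x_l\Big),\qquad i=1,\dots,n.$$
Give a small probability $\tau$ to $x^+=\tau^{-1}(e_1-e_2)(u_1-\sum_lx_l)$, and the rest to the null plant. Proposition 2 applies.

At $u=(\sum_lx_l)e_1$ one has $q(x,u)-|x|^2\le(p\lambda^2+rn)|x|^2$. Hence $\varepsilon\le\varepsilon_0$. It also follows that the minimizer $u=K^\circ x$ satisfies $2\tau^{-1}(u_1-\sum_lx_l)^2\le\varepsilon_0|x|^2$.

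For small $\tau$, the matrix $A+BK^\circ$ of the $i$th plant therefore has the eigenvalue $\lambda_i=\lambda(K^\circ e_i)_1>1$. A corresponding left eigenvector $\xi$ gives
$$\xi^\top\mathbf Ex(t+1)=\lambda_i\,\xi^\top\mathbf Ex(t)+O(1),$$
which diverges if $\xi^\top x(0)$ is large. Thus $U(\kappa)\ge np$.

**Part (a).** The construction has $n+m$ *target* plants, all of which will be unstable. It also has rare *auxiliary* plants, which force the planner to concentrate its error on one target at a time.

*Step 1: the plants.* Choose $0<p<\min\{\varepsilon_0,1/(n+m)\}$ and $\lambda>1$ with $p\lambda^2<\varepsilon_0$. For any sufficiently small $\eta>0$ there is $\lambda'$ such that
$$p\lambda^2(1+\eta^2)\le\varepsilon_0,\qquad1<\lambda'<\lambda(1-2m^2\eta).$$
Let $f=e_2+\dots+e_n$, $\ \bar x=f^\top x/(n-1)$, and $v_j=e_1+j\eta f$ for $0\le j\le m$. Let $h(u)=\eta\sum_{j=1}^mju_j$, and define the linear forms in $(x,u)$
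$$c_0=x_1-\sum_{j=1}^mu_j,\qquad c_j=u_j\ \ (1\le j\le m),\qquad d_i=x_i-h(u)\ \ (2\le i\le n).$$
Put $\beta=(n-1)/h(\mathbf 1)$ and $T=n+8$, and let $\tau\in(0,1)$ be small. A target plant is $x^+=\lambda v\,\ell(x,u)$ and an auxiliary plant is $x^+=\tau^{-1}v\,\ell(x,u)$, with the following data.

| Plants | Direction $v$ | Form $\ell$ | Probability of each |
|---|---|---|---|
| Target, $0\le j\le m$ | $v_j$ | $c_j$ | $p/\lvert v_j\rvert^2$ |
| Target, $2\le i\le n$ | $e_i$ | $d_i$ | $p$ |
| Auxiliary I, $0\le j\le m$ | $v_j$ | $c_j$ | $\tau^3$ |
| Auxiliary II, $1\le j\le m$ | $f$ | $u_j-\beta\bar x+Tx_1$ | $\tau^3$ |
| Auxiliary III, $2\le j\le m$ | $e_1+f$ | $u_j-u_1+T(x_1-\bar x)$ | $\tau^3$ |

The null plant receives the remaining probability, which stays bounded away from zero as $\tau\to0$. Every form depends on $u$, so every plant is stabilizable. Any $P$ satisfying Assumption 1 may be used.

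The contribution of the targets to $\mathbf E|\phi_1|^2$ gives
$$J^0(x,\pi)\ge|x|^2+p\lambda^2\Big(\sum_jc_j^2+\sum_id_i^2\Big), \tag{6}$$
where the forms are evaluated at $(x,\pi_0)$.

*Step 2: cheap plans.* Define the gains $L(s)x=(sx_1+\beta\bar x)\mathbf 1$. For every $s$, one has $\ell(v,L(s)v)=0$ for the targets with direction $e_i$ and for the auxiliary plants II and III. Moreover, $c_j(v_j,L(s)v_j)$ is a nonzero constant multiple of $s-s_j$, where
$$s_0=1/m,\qquad s_j=-j\eta\beta\quad(1\le j\le m).$$
These $m+1$ numbers are distinct.

For $0\le k\le m$, let $\pi^{[k]}$ be the following plan. Its first input is $x_1e_k$, or zero if $k=0$. Its second input is $L(s_k)\phi_1$, and its later inputs are zero.

The first input gives $c_k=x_1$ and $c_j=0$ for $j\ne k$. Without noise, the plants with form $c_j$, $j\ne k$, therefore have $\phi_1=0$, and all plants have $\phi_2=0$. Each auxiliary plant contributes $O(\tau)|x|^2$ to the cost at time one. Since $N\ge2$,
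$$J^0(x,\pi^{[k]})\le|x|^2+p\lambda^2\Big[x_1^2+\sum_{i\ge2}(x_i-k\eta x_1)^2\Big]+C(r+\tau)|x|^2, \tag{7}$$
with $C$ independent of $r,\tau\le1$ and of $P$. The bracket equals $|x|^2$ for $k=0$, and it equals $1$ at $x=v_k$.

Fix $r$ with $Cr|v_m|^2\le p\lambda^2\eta^2/8$. For $\tau\le r$, (3) and (7) with $k=0$ give $\varepsilon\le p\lambda^2(1+\eta^2)\le\varepsilon_0$.

*Step 3: every cheap plan expands the target.* We claim that there is $\gamma\in(0,1/2)$ with the following property. If $\tau\le\gamma$, $(v,\ell)$ is a target, $|y-v|\le2\gamma$, and
$$J^0(y,\pi)\le|y|^2+p\lambda^2(1+\eta^2/2), \tag{8}$$
then $\lambda\,\ell(y,\pi_0)\ge\lambda'$.

Write $u=\pi_0$. By (6) and (8),
$$\sum_jc_j^2+\sum_id_i^2\le1+\eta^2/2\quad\text{at }(y,u). \tag{9}$$
In particular $|u_j|\le2$. For $v=e_i$ this gives $d_i\ge1-2\gamma-2m^2\eta$, which suffices when $\gamma$ is small.

Suppose that the claim fails for $v=v_j$. Then there is a sequence with $\tau\to0$ and $y\to v_j$, and with plans satisfying (8) and $\lambda c_j(y,u)<\lambda'$. Write $g=g_1$ and $L=L_1$. The null plant incurs the input cost $r|g|^2$, so $g$ is bounded.

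For an auxiliary plant $(v,\ell)$,
$$\phi_2=\tau^{-2}v\,\big[\ell(y,u)\,\ell(v,Lv)+\tau\,\ell(0,g)\big].$$
Since $P\succeq I$, (8) shows that $\tau^3|\phi_2|^2$ is bounded, also when $N=2$. Hence
$$\ell(y,u)\,\ell(v,Lv)\to0\quad\text{for every auxiliary plant.} \tag{10}$$

We have $j\eta\beta\le n-1$ and $j\eta\le1/2$. The choice of $T$ therefore gives $\liminf\ell(y,u)\ge1$ for types II and III. For type II, (10) now yields $Lf\to\beta\mathbf 1$. For type III, it then yields $Le_1-s\mathbf 1\to0$, where $s:=(Le_1)_1$. Consequently $(L-L(s))v_k\to0$ for every $k$.

Pass to a subsequence on which $s$ converges in $[-\infty,\infty]$. The $s_k$ are distinct, so $c_k(v_k,Lv_k)$ stays away from zero for all but at most one $k$. By (10) for type I, all but at most one of the numbers $c_k(y,u)$ tend to zero. Their sum is $y_1\to1$, so exactly one of them, say $c_k$, tends to $1$.

It follows that $d_i\to(j-k)\eta$ for each $i$, and (9) gives $(n-1)(j-k)^2\le1/2$. Thus $k=j$ and $\lambda c_j\to\lambda>\lambda'$. This contradiction proves the claim.

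*Step 4: instability.* By (7) and the choice of $r$, $\gamma$ can be decreased so that $\gamma\le r$ and the following holds. For $\tau\le\gamma$ and $y$ within $2\gamma$ of a target direction, some $\pi^{[k]}$ has
$$J^0(y,\pi^{[k]})\le|y|^2+p\lambda^2(1+\eta^2/4).$$
Fix such a $\tau$ and an SMPC law $\kappa$.

Let $x=\sigma y$ with $\sigma>0$. By (3), $J^0(x,\pi^x)\le\min_kJ^0(x,\pi^{[k]})+c$ for a constant $c$. Dividing the offsets of $\pi^x$ by $\sigma$ gives a plan at $y$ with noise-free cost $J^0(x,\pi^x)/\sigma^2$. That plan satisfies (8) for all $\sigma\ge\sigma_0$, if $\sigma_0$ is large. By Step 3, every target $(v,\ell)$ satisfies
$$\lambda\,\ell\big(\sigma y,\kappa(\sigma y)\big)\ge\lambda'\sigma\qquad\text{for }\sigma\ge\sigma_0,\ |y-v|\le2\gamma. \tag{11}$$

Start a target plant at $x(0)=\sigma_0v$. For $t\ge1$, its state is
$$x(t)=\sigma_tv+Fw(t-1),\qquad\sigma_t=\lambda\,\ell\big(x(t-1),\kappa(x(t-1))\big).$$
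Consider the event that $|Fw(t-1)|\le\gamma\sigma_0(\lambda')^t$ for all $t\ge1$. By Chebyshev's inequality and a union bound, it has positive probability when $\sigma_0$ is large. On this event, (11) and induction give $\sigma_t\ge\sigma_0(\lambda')^t$ and $|x(t)|\ge(1-\gamma)\sigma_t$.

Hence no target is stabilized, and
$$U(\kappa)\ge\frac{(n+m)p}{1+nm^2\eta^2}.$$
Letting $\eta\to0$ and then $p\to\min\{\varepsilon_0,1/(n+m)\}$ proves (a).

**Part (b).** The plants are perturbed so that a common deadbeat gain exists but is too expensive for the planner.

Let $\xi=e_2-e_3$, which is orthogonal to $e_1$ and $f$. Call a plant of the table *planar* if it is not one of the targets with direction $e_i$. For each planar plant, $v\perp\xi$ and $\ell(\xi,0)=0$. Its input part $\ell(0,\cdot)$ is one of $u_j$, $-\sum_ju_j$ and $u_j-u_1$. None of these is a multiple of $h$, because $m\ge2$. There is therefore $a\in\ker h$ with $\ell(0,a)\ne0$ for all planar plants.

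Keeping the forms and probabilities, replace the direction of each planar plant by
$$\tilde v=v+\tau b\,\xi,\qquad b=-\frac{\ell(v,L(0)v)}{2\,\ell(0,a)}.$$
Add the plant $x^+=\tau^{-1}\xi x_1$, with probability $\tau^3$ taken from the null plant.

Set $K=L(0)+\tau^{-1}a\xi^\top$. Since $L(s)\xi=0$, each planar plant has $K\tilde v=L(0)v+2ba$, and so $\ell(\tilde v,K\tilde v)=0$. Since $h(a)=0$, also $d_i(e_i,Ke_i)=0$. The added plant has $B=0$ and $A^2=0$. Thus $(A+BK)^2=0$ for all plants, and $P$ may be taken from (2).

It remains to check the four steps for the perturbed family.

- *Step 1.* Inequality (6) holds because $|\tilde v|\ge|v|$.
- *Step 2.* For planar plants $\ell(\xi,L(s)\xi)=0$, so the plans $\pi^{[k]}$ still give $\phi_2=0$. This also holds for the added plant. Hence (7) holds with a larger $C$, and $r$ is chosen accordingly.
- *Step 3.* The added plant incurs the input cost $r\tau^3|g+\tau^{-1}y_1L\xi|^2$. Since $y_1\to1$, (8) forces $|L\xi|=O(\tau^{-1/2})$. Therefore $\ell(\tilde v,L\tilde v)=\ell(v,Lv)+O(\tau^{1/2})$. As $\ell(y,u)$ is bounded, (10) holds for the unperturbed directions, and the claim follows as before.
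- *Step 4.* Take $\tau$ so small that $|\tilde v-v|\le\gamma$, and start at $\sigma_0\tilde v$. On the same event, $x(t)/\sigma_t$ stays within $2\gamma$ of $v$, so (11) applies. ∎

### E. Proof of Corollary 1

Let $A_K=A+BK$ and $Q_K=Q+K^\top RK$. The weight $P=(1+\delta)\sum_{k\ge0}(A_K^k)^\top Q_KA_K^k$ is bounded, so Assumption 1 holds.

For $D\ge D_0$, the Galerkin counterpart $\mathbf A_K$ of $A_K$ acts by multiplication by $A_K$, followed by componentwise orthogonal projection. It therefore also contracts $\mathbf E\|\cdot\|_W^2$ by the factor $\rho$. The Galerkin terminal cost is thus $(1+\delta)\sum_{k\ge0}\mathbf E\|\mathbf A_K^k\phi_N\|_{Q_K}^2$.

For fixed noise, $\phi_i$ has degree at most $iD_0$ in $\theta$. Let $k_0=\lfloor D/D_0\rfloor-N\ge0$. Then all predicted states and inputs are exact, as are the terms $k\le k_0$ of the terminal series. Both the exact and the Galerkin tails are at most $C\rho^{k_0}\mathbf E\|\phi_N\|_Q^2$.

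The Galerkin cost $V$ consequently satisfies $|V-J|\le\alpha J$ for all states and plans, with $\alpha=C\rho^{k_0}$. For $\alpha<1$, the plans that define $\kappa_D$ obey
$$J(x,\pi^x)\le\frac{1+\alpha}{1-\alpha}\,J^*(x)+c .$$
Since $J^*$ grows at most quadratically, Theorem 1(a) applies with $\varepsilon'=\varepsilon+O(\alpha)$. ∎

### F. Proof of Theorem 3

Direct calculation gives
$$A^2=0,\qquad AB=0,\qquad\mathbf E[B^\top B]=5/3,\qquad\mathbf E[B^\top A]=(16/3,\,0,\,0).$$
Proposition 2 gives $k=16/(5+3/\omega)$, as stated.

In an orthonormal basis, the Galerkin matrices $\mathbf A,\mathbf B$ arise by substituting one fixed matrix for $\theta$ in the affine entries. Hence $\mathbf A^2=0$ and $\mathbf{AB}=0$, and the Galerkin terminal weight is $(1+\delta)(I+\mathbf A^\top\mathbf A)$. For $D\ge1$, the state $\phi_1$ is represented exactly. The proof of Proposition 2 therefore applies with the same function $q$.

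For $D=0$, the model is the plant $\theta=0$, which has $B^\top A=0$. The law is then bounded, and it stabilizes every plant because $A^2=0$.

In the remaining cases, for every $\theta$,
$$|x_1(t+1)|\ge2|x_1(t)|-c-|w_1(t)|.$$
Choose $a$ so large that, with probability at least $1/2$, $c+|w_1(t)|\le\frac a2(3/2)^t$ for all $t\ge0$. From any state with $|x_1|\ge a$, induction then gives $|x_1(t)|\ge a(3/2)^t$ for all $t$, with probability at least $1/2$.

From an arbitrary state, $x_1^+$ is a translate of the centered Gaussian variable $w_1$. Hence $\mathbf{Pr}[|x_1^+|\ge a]\ge\mathbf{Pr}[|w_1|\ge a]>0$. The conditional probability of divergence, given the past, is thus bounded below by a positive constant at all times. By Lévy's zero-one law, divergence occurs almost surely. ∎
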